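\documentclass[peerreview]{IEEEtran}
\usepackage{amsmath,amssymb}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newcommand{\qed}{\hfill\fbox{}}
\newcommand{\E}{{\sf E}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\av}[1]{\Big\langle #1\Big\rangle}

\begin{document}

\title{The Exact Second-Order Threshold of\\ Non-Adaptive Group Testing on Sparse Pooling Graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Non-adaptive group testing of $n$ objects, each defective independently with probability $p$, needs at least about $nh(p)$ tests. We determine the excess over this bound, with its exact leading constant as $p\to0$. The excess is $(1+o(1))(1+\psi)2^{-\psi}np^{2-\ln2}/\ln 2$, where $\psi$ is the fractional part of $\ln(1/p)$. This is proved for constant $p$ when $np^{3/2}$ objects may be misclassified, and for exact recovery when $np=n^\theta$ with $0.3804\le\theta\le0.4093$. The converse part holds for every pooling graph, with no assumption on degrees or cycles. The direct part uses sparse graphs with one right degree and two adjacent left degrees. The same analysis gives the second-order term of the largest mutual information attainable below the threshold.
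\end{abstract}

\section{Introduction}

Group testing goes back to Dorfman \cite{Dorfman}, who showed that a few defective objects in a large population can be found cheaply by testing pools of objects. In the non-adaptive version, all pools are fixed in advance by a bipartite {\em pooling graph}. If each of $n$ objects is defective with probability $p$, a counting argument shows that about $nh(p)$ tests are necessary, where $h$ is the binary entropy function.

Wadayama \cite{W} asked how closely sparse graphs approach this bound. For graphs with left degree $l$ and right degree $r$, he proved that $h(p)\le(l/r)h((1-p)^r)$ is necessary. His main theorem asserts that exact recovery is possible whenever
\begin{equation}\label{wcond}
-(l-1)h(p)-lp\log_2(2^{1/r}-1)<0,
\end{equation}
and he conjectured a sharp threshold between the two conditions. The theorem cannot hold as stated, and it was retracted \cite{Wc}. Indeed, Aldridge \cite{Ald} proved that for constant $p$ the error probability stays bounded away from zero with fewer than $n$ tests. One must either tolerate a few misclassified objects or let $p$ decrease with $n$.

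For decreasing $p$, the first-order term is now known. Scarlett and Cevher \cite{SC} showed that $(1+o(1))nh(p)$ tests suffice for approximate recovery. Coja-Oghlan et al.\ \cite{CO1,CO2} found the first-order threshold for exact recovery when $np=n^\theta$. It equals the counting bound exactly when $\theta\le\ln2/(1+\ln2)$. Bay, Price and Scarlett \cite{BPS} extended this to all sparsity levels, and Johnson \cite{J} gave finite-length counting bounds. For constant $p$, Tan, Tan and Scarlett \cite{TTS} analyzed simple estimators on regular graphs. Agarwal, Jaggi and Mazumdar \cite{AJM} improved the counting bound by using the dependence between tests that share an object. Their work is the closest predecessor of our converse.

This paper identifies the second-order term. Put $L=\ln(1/p)$, let $\Psi(x)=2^{\lfloor x\rfloor}(1+x-\lfloor x\rfloor)$ be the piecewise linear interpolation of $2^x$, and define
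\begin{equation}
\chi(p)=\frac{p^2\Psi(L)}{\ln2}=\frac{(1+\psi)2^{-\psi}}{\ln 2}\,p^{2-\ln2},\qquad \psi=L-\lfloor L\rfloor .
\end{equation}
Our main result, Theorem \ref{main}, states that in the two regimes defined in Section \ref{prelim} the optimal number of tests per object, over all pooling graphs, is
\[
h(p)+(1+o(1))\chi(p).
\]
Theorem \ref{direct} supplies a valid replacement for (\ref{wcond}) when $p$ is small. It also follows that (\ref{wcond}) remains insufficient when $np^{3/2}$ errors are tolerated.

The term $\chi$ has a simple origin. If all earlier tests of an object are positive, its next test is slightly more likely to be positive. An object of degree $d$ thereby wastes about $p^22^d/2$ nats. The difficulty is to show that no structured graph can cancel any part of this loss. We predict test results from the number of objects whose observed tests are all positive. Related statistics were used for detection on random designs in \cite{CO3}. On an arbitrary graph this number may have heavy tails, so we regularize it by a convex program, in the spirit of the deletion method \cite{JR}. The direct part refines the first moment analysis of \cite{W,CO1}.

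Section \ref{prelim} gives the problem setting. Section \ref{conv} proves an entropy bound for arbitrary graphs. Section \ref{dir} proves the direct part and derives the thresholds.

\section{Preliminaries}\label{prelim}

\subsection{Problem setting}

Let $X_1,\dots,X_n$ be i.i.d.\ Bernoulli($p$) variables. Put $S=\{i:X_i=1\}$, $k=np$ and $\beta=-\ln(1-p)$. A pooling graph has $m$ tests, each identified with its set of objects. The set of tests containing object $i$ is $\partial i$, and its degree is $d_i$. The result $Y_t$ is $1$ if $t\cap S\ne\emptyset$ and $0$ otherwise. Binary vectors are identified with their supports. Entropies are in bits and divergences in nats.

\begin{definition}[Regime I: constant $p$]
Fix $\kappa\in(2-\ln2,\,1+\ln2)$, for example $\kappa=3/2$. Let $\rho^*(p)$ be the infimum of the rates $\rho$ for which there are graphs with $m/n\to\rho$ and estimators that misclassify at most $np^\kappa$ objects with probability tending to $1$. Here $o(1)$ refers to $n\to\infty$ followed by $p\to0$.
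\end{definition}

\begin{definition}[Regime II: exact recovery]
Let $k=n^{\theta+o(1)}$ with
\[
\frac{2-2\ln2}{3-2\ln2}<\theta<\frac{\ln2}{1+\ln2}.
\]
For fixed $\epsilon\in(0,1)$, let $m^*(n,\epsilon)$ be the least $m$ for which some graph and estimator recover $X$ with error probability at most $\epsilon$.
\end{definition}

The lower limits on $\kappa$ and $\theta$ ensure that $n\chi(p)$ dominates, respectively, the entropy $nh(p^\kappa)$ of the tolerated errors and the fluctuation $\sqrt kL$ of the self-information of $X$. The upper limits reflect the roughly $np^{1+\ln2}$ defective objects that are hidden by other defectives near the counting bound.

\subsection{Inequalities}

We use the Efron--Stein inequality in the form $\Var F\le\E\sum_{v\in S}(F(S)-F(S\setminus v))^2$, and the following lemma.

\begin{lemma}\label{tools}
(a) If $0\le F'(S)-F'(S\setminus v)\le C$ for all $S$ and $v$, then every $F$ satisfies
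\[
\Cov(F,F')\le C\,\E\sum_{v\in S}\big(F(S)-F(S\setminus v)\big)_+ .
\]
(b) Let $g\ge0$ be an increasing function of a binary vector, with $\sum_a(g(y)-g(y\setminus a))^2\le Cg(y)$. Let $U$ be the uniform law. For every law $P$ and $0<s\le1$,
\[
\E_Pg\le(1+s)\E_Ug+C\,D(P\|U)/s .
\]
\end{lemma}
(Proof) Put $\nabla_vF=F(S\cup v)-F(S\setminus v)$. The martingale decomposition gives
\[
\Cov(F,F')=p(1-p)\sum_v\E\big[\nabla_vF\cdot\E(\nabla_vF'\mid X_1,\dots,X_{v-1})\big],
\]
which implies (a). Under the hypothesis of (b), the inequality for weakly self-bounding functions \cite[Theorem 6.19]{BLM} gives $\ln\E_Ue^{x(g-\E_Ug)}\le Cx^2\E_Ug$ for $0\le x\le1/C$. Combine it with $x\E_Pg\le D(P\|U)+\ln\E_Ue^{xg}$ at $x=s/C$. \qed

\section{Converse Part Analysis}\label{conv}

\begin{theorem}[Entropy bound for arbitrary graphs]\label{entropy}
Fix $\gamma_0>0$. For every $n$ and every pooling graph such that $d=m\ln2/k$ lies in $[\gamma_0L,\,1.1L]$,
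\[
H(Y)\le m-(1-o(1))\frac{np^2\Psi(d)}{2\ln2},
\]
where $o(1)\to0$ as $p\to0$, uniformly in $n$ and the graph.
\end{theorem}

In this section, $A\lesssim B$ means $A\le L^{O(1)}B$. Put $\eta=p2^d$, so that $p\le\eta\le p^{1/5}$. Let
\[
\Delta=D(P_Y\|U)=(m-H(Y))\ln2 .
\]
Since $\Psi(d)\le2^{d+1}$, we may assume $\Delta\le k\eta$.

\subsection{Reduction to a prediction problem}

Let $\lambda_t=\beta|t|$, $\lambda_{ab}=\beta|a\cap b|$ and $\pi_t=\E Y_t=1-e^{-\lambda_t}$. For a set $V$ of tests, define
\[
v_t(V)=\Var\E[Y_t\mid Y_{V\setminus t}],\qquad B(V)=\sum_{t\notin V}v_t(V).
\]
The chain rule and Pinsker's inequality give
\begin{equation}\label{pinsker}
\sum_t(\pi_t-1/2)^2\le\Delta/2,\qquad B(V)\le\Delta/2 .
\end{equation}

We first simplify the graph. Discarding tests does not increase $\Delta$. Discard the $O(\Delta)$ tests with $\lambda_t>1$, and let $m'$ tests remain. Let $\mathcal H$ be the set of objects of degree above $L^2$. Its defective members make at least $p|\mathcal H|L^2/2$ tests positive on average. Hence
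\[
m'-\Delta/\ln2\le H(Y)\le|\mathcal H|h(p)+m'-p|\mathcal H|L^2/2,
\]
so $|\mathcal H|h(p)=O(\Delta/L)$. Delete all edges at $\mathcal H$. The new results have entropy at least $H(Y\mid X_{\mathcal H})\ge H(Y)-|\mathcal H|h(p)$, so $\Delta$ grows by a factor of at most $1+o(1)$. Finally, discard the $O(k\eta^{1/2})$ tests with $|\pi_t-1/2|>\eta^{1/4}$. It thus suffices to prove $\Delta\ge(1/2-o(1))np^2\Psi(d)$ when
\begin{equation}\label{reduced}
d_i\le L^2,\quad |\pi_t-1/2|\le\eta^{1/4},\quad \frac1n\sum_id_i=d+o(1),\quad \Delta\le2k\eta .
\end{equation}

For $t\notin V$, consider $g=\sum_{a\in V}\lambda_{ta}Y_a$. We have $\Cov(Y_t,Y_a)=e^{-\lambda_t-\lambda_a}(e^{\lambda_{ta}}-1)\ge\lambda_{ta}/5$. Efron--Stein gives $\Var g\le L^2\sum_{a\in V}\lambda_{ta}^2$. By Cauchy--Schwarz, $\sum_{a\in V}\lambda_{ta}^2\le25L^2v_t(V)$. Summing over $t$ and averaging over a uniformly random $V$, we obtain
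\begin{equation}\label{pairs}
\sum_{a\ne b}\lambda_{ab}^2\lesssim k\eta .
\end{equation}

Given $V$, put $T_i=\partial i\cap V$. Call a test $t$ {\em quiet} if $v_t(V)\le\eta^{1/2}$. Call an object $i$ {\em clean} if all its tests are quiet, $\sum_{a\ne b\in\partial i}\lambda_{ab}\le\eta^{1/4}$, and $|T_i|\ge d/2$. Let $d^*=\lceil d+3\log_2L\rceil$.

\begin{lemma}[Prediction bound]\label{key}
There is a constant $\varepsilon>0$ such that, for every $V$,
\[
4B(V)\ge(1-o(1))\,p^2\sum_{i\ {\rm clean}}|\partial i\setminus V|\,2^{\min(|T_i|,d^*)}-p^{\varepsilon}k\eta .
\]
\end{lemma}

The next three subsections prove this lemma. In them $V$ is fixed, and $Y$ without a subscript means the set of positive tests in $V$.

\subsection{Decoupling lemmas}

For a function $g$ on subsets of $V$ and a set $T\subseteq V$, write
\[
\sigma_T(g)=\E[g(Y\cup T)-g(Y)].
\]
Lipschitz constants refer to the Hamming distance. For signed measures on sets, $*$ denotes convolution with respect to union, $1$ denotes the point mass at $\emptyset$, and $\|\cdot\|_1$ denotes the total variation norm. This norm is submultiplicative.

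\begin{lemma}\label{one}
Let $t$ be quiet. Let $P$ be the law of $Y_{V\setminus t}$, and let $\nu$ be the law of $T_i\setminus\{t\}$ for a uniform $i\in t$. Then $\|P*\nu-P\|_1=O(\eta^{1/4})$. If $t\notin V$ and $g$ is $1$-Lipschitz, then
\[
\Big|\Cov(Y_t,g)-(1-\pi_t)\beta\sum_{i\in t}\sigma_{T_i}(g)\Big|\lesssim\eta^{1/4}.
\]
\end{lemma}
(Proof) Let $P_0$ be the law of $Y_{V\setminus t}$ given $Y_t=0$. Quietness gives $\|P-P_0\|_1=O(\eta^{1/4})$. The set $S\cap t$ can be generated by a Poisson($\lambda_t$) number of uniform draws from $t$. Hence $P=P_0*e^{\lambda_t(\nu-1)}$.

The function $\phi(z)=(z-1)/(e^{\lambda_t(z-1)}-1)$ is analytic and uniformly bounded on $|z|\le2$. Its Taylor coefficients therefore have a bounded absolute sum, and
\[
\|P_0*(\nu-1)\|_1=\|(P-P_0)*\phi(\nu)\|_1=O(\eta^{1/4}).
\]
This gives the first claim, and also $\|P_0*\nu^{j}-P\|_1=O((j+1)\eta^{1/4})$ for all $j\ge0$.

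For the second claim, use $\Cov(Y_t,g)=(1-\pi_t)(\E_Pg-\E_{P_0}g)$ and add the draws one at a time. The $j$th draw changes the mean of $g$ by $|t|^{-1}\sum_{i\in t}\sigma_{T_i}(g)+O(jL^2\eta^{1/4})$. The expected number of draws is $\beta|t|$. \qed

Let $T=T_i$ for a clean object $i$. For $a\in T$, let $a^\circ$ be the set of objects of $a$ that lie in no other test of $T$, and let $Y_a^\circ$ indicate that $S$ meets $a^\circ$. Let $A_T$ be the event that all $Y_a^\circ$ equal $1$. Let $C_T$ be the event that some defective object lies in two tests of $T$. The variables $Y_a^\circ$ and the event $C_T$ are independent, and $Y^\circ=Y_T$ outside $C_T$. Moreover,
\begin{equation}\label{private}
\Pr(C_T)\le\eta^{1/4},\quad \E Y_a^\circ=\pi_a+O(\eta^{1/4}),\quad \Pr(A_T)=2^{-|T|}\big(1+O(L^2\eta^{1/4})\big).
\end{equation}

\begin{lemma}\label{many}
(a) Conditioning on $A_T$, or on $Y^\circ=T\setminus a$ for some $a\in T$, changes the law of $Y_{V\setminus T}$ by $\lesssim\eta^{1/4}$ in total variation.

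(b) If $g$ is $1$-Lipschitz, then
\[
\Big|\frac{\Cov(\mathbb I[A_T],g)}{\Pr(A_T)}-\sum_{a\in T}\frac{\Cov(Y_a,g)}{\pi_a}-\sigma_T(g)+\sum_{a\in T}\sigma_{\{a\}}(g)\Big|\lesssim\eta^{1/4}.
\]
\end{lemma}
(Proof) In this proof, ``close'' and $\approx$ allow an error $\lesssim\eta^{1/4}$. Write $Y'=Y_{V\setminus T}$. Since all tests of $T$ are quiet, their results can be replaced one at a time by independent copies. Thus $(Y_T,Y^\circ,Y')$ is close in law to $(I,I,Y')$, where $I$ is a copy of $Y^\circ$ independent of $Y'$.

For $a\in T$, let $S_a$ be an independent copy of $S\cap a^\circ$ conditioned to be nonempty. Let $Q_a$ be the set of tests in $V\setminus T$ that meet $S_a$, and put $Q_A=\bigcup_{a\in A}Q_a$. The set $S_a$ consists of uniform draws from $a^\circ$, with $O(1)$ draws on average. A uniform draw from $a^\circ$ is close in law to one from $a$. By Lemma \ref{one} and the triangle inequality,
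\begin{equation}\label{stable}
Y'\cup Q_A\text{ is close in law to }Y'\text{ for every fixed }A\subseteq T.
\end{equation}

Adding $S_a$ to $S$ for all $a\in A\setminus Y^\circ$ produces exactly the law of $S$ given $A\subseteq Y^\circ$. The results outside $T$ become $Y'\cup Q_{A\setminus Y^\circ}$. Taking $A=T$ proves the first case of (a). For the second, take $A=T\setminus a$ and condition also on $Y_a^\circ=0$, which has probability about $1/2$.

The same coupling gives
\[
\E[g\mid A\subseteq Y^\circ]-\E g\approx\E\big[g(I\cup A\cup Y'\cup Q_{A\setminus I})-g(I\cup Y')\big],
\]
because the difference, averaged over the sets $S_a$, is uniformly $O(L^4)$. On the right, add the sets $Q_a$ one at a time and add $A$ last. Apply (\ref{stable}) to each increment, conditionally on $I$. The result is
\[
\E[g\mid A\subseteq Y^\circ]-\E g\approx\sigma_A(g)+\sum_{a\in A}\alpha_a,
\]
where $\alpha_a=\E\big[\mathbb I[a\notin I]\,(g(I\cup Y'\cup Q_a)-g(I\cup Y'))\big]$ does not depend on $A$. Subtract the cases $A=\{a\}$ from the case $A=T$. The $\alpha_a$ cancel, and we obtain (b) with $Y_a^\circ$ and $\E Y_a^\circ$ in place of $Y_a$ and $\pi_a$.

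Finally, $\Cov(Y_a,g)$ is $1-\pi_a$ times the mean decrease of $g$ when the objects of $a$ are removed from $S$. The analogous formula holds for $a^\circ$. Since $p|a\setminus a^\circ|\le\eta^{1/4}$, the two normalized covariances are close. \qed

\subsection{A regularized count}

Set
\[
q=\eta^{3/2},\qquad\omega=2^{-d^*},\qquad\mu=qn\omega,\qquad W=\eta^{-1/640}.
\]
Up to powers of $L$, we have $\omega=p/\eta$ and $\mu=k\eta^{1/2}$. Let $J$ contain each quiet test outside $V$ independently with probability $q$. Averages over $J$ are written $\langle\cdot\rangle$, while $\E$ refers to $S$ only. A quantity is {\em negligible} if the average of its absolute value is $O(p^\varepsilon\mu)$ for some constant $\varepsilon>0$.

We will predict the variable $Z$ defined by
\[
Z=\frac\omega\beta\sum_{t\in J}\frac{Y_t}{1-\pi_t},\qquad\text{and we put}\quad\Upsilon=\Var\E[Z\mid Y].
\]
Expand the variance, and apply Efron--Stein to the sum over all quiet tests outside $V$. With (\ref{pinsker}), this gives
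\begin{equation}\label{ups}
\langle\Upsilon\rangle\le(4+o(1))\frac{q\omega^2}{p^2}B(V)+L^{O(1)}\frac{q^2\omega^2k}{p^2}\lesssim\mu .
\end{equation}
The second term is $\lesssim\eta^{1/2}\mu$.

Let $\mathcal E$ be the set of pairs $e=(i,t)$ with $t\in J$ and $i\in t$. Write $T_e=T_i$ and $\sigma_e=\sigma_{T_e}$. For $a\in V$, let $n_a=\beta^{-1}\sum_{t\in J}\lambda_{ta}$ be the number of pairs with $a\in T_e$. Then $n_a\le L^2/p$, and (\ref{pairs}) gives
\begin{equation}\label{loads}
\langle\omega|\mathcal E|\rangle\lesssim\mu,\qquad
\av{\sum_a(\omega n_a)^2}\lesssim\frac{\omega^2}{p^2}(qk\eta+q^2k)\lesssim\mu .
\end{equation}
By Lemma \ref{one}, every $1$-Lipschitz $g$ satisfies
\begin{equation}\label{shift}
\Big|\Cov(Z,g)-\omega\sum_{e\in\mathcal E}\sigma_e(g)\Big|\lesssim\eta^{1/4}\omega|\mathcal E| .
\end{equation}

Let $\mathcal E_0$ consist of the pairs whose object is clean and for which $\omega n_a\le W$ for all $a\in T_e$. By (\ref{loads}), $\omega$ times the number of pairs violating the last condition is negligible. For $e\in\mathcal E_0$, put
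\[
A_e=A_{T_e},\qquad x_e=\min(1,\omega2^{|T_e|}),\qquad \omega_e=x_e\Pr(A_e)\le(1+o(1))\omega .
\]
For all other pairs, put $x_e=\omega_e=0$.

For $L^2\le c\le\eta^{-1/5}$, define
\begin{equation}\label{fdef}
f(y)=\min_{\xi\in\mathbb R^V}\Big[\frac c2\|\xi\|_2^2+\sum_{e:\,T_e\subseteq y}x_ee^{-\xi(T_e)}\Big],\qquad \xi(T)=\sum_{a\in T}\xi_a .
\end{equation}
Let $\xi^y$ be the minimizer, and put $z_e(y)=\exp(-\xi^y(T_e))$. Stationarity reads
\begin{equation}\label{stat}
c\,\xi^y_a=\sum_{e:\,a\in T_e\subseteq y}x_ez_e(y).
\end{equation}
Hence $0\le\xi_a^y\le L$, and $\xi^y_a=0$ for $a\notin y$.

For $y\subseteq y'$, let $\sum'$ run over the pairs with $T_e\subseteq y'$ and $T_e\not\subseteq y$. Then
\begin{gather}
\sum\nolimits'x_ez_e(y')+\frac c2\|\xi^{y'}-\xi^y\|_2^2\le f(y')-f(y)\le\sum\nolimits'x_ez_e(y),\label{F1}\\
f(y')-f(y)\le\sum\nolimits'x_ez_e(y')\big(1+\xi^{y'}(T_e)\big).\label{F2}
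\end{gather}
The lower bound in (\ref{F1}) follows from strong convexity, and the upper bound from using $\xi^y$ at $y'$. For (\ref{F2}), bound the objective at $y$ by its tangent plane at $\xi^{y'}$. The gradient there is $\sum'x_ez_e(y')\mathbf 1_{T_e}$, and $\xi^y\ge0$.

The function $f$ is increasing. It is also $cL^2$-Lipschitz, as is seen by setting $\xi_a=L$ when a test $a$ is added.

Call $e\in\mathcal E_0$ {\em spurious} if $T_e\subseteq Y$ but $A_e$ fails. The next lemma shows that $f$ behaves like the count $\sum_ex_e\mathbb I[A_e]$, which cannot be computed from $Y$.

\begin{lemma}\label{reg}
For $L^2\le c\le\eta^{-1/5}$,
\begin{gather}
\av{\omega\sum_{e\in\mathcal E}\E\big[\xi^Y(T_e)+\xi^{Y\cup T_e}(T_e)\big]}\lesssim c^{-1/4}\mu,\label{small}\\
\av{\E\sum_{e\ {\rm spurious}}x_ez_e(Y)}\lesssim\eta^{1/20}\mu .\label{spur}
\end{gather}
\end{lemma}
(Proof) A given inclusion $T_e\subseteq Y$ can be destroyed by at most $L^2$ single removals of a test or of a defective object. By (\ref{F2}) and the Lipschitz bound, the sum of the squared decrements of $f$ is $\lesssim cf$ for either kind of removal. Thus $\Var f\lesssim c\,\E f$.

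Apply Lemma \ref{tools}(b) with $s=\eta^{1/4}$. Using $\E_Uf\le\sum_ex_e2^{-|T_e|}$, (\ref{private}) and $\Delta\lesssim\eta^{1/2}\mu$, we obtain
\begin{equation}\label{mean}
\av{\E f-\sum_e\omega_e}\lesssim c\,\eta^{1/4}\mu .
\end{equation}
In particular $\langle\E f\rangle\lesssim\mu$. Since $\Cov(Z,f)\le(\Upsilon\Var f)^{1/2}$, (\ref{ups}) and (\ref{shift}) give
\[
\av{\omega\sum_e\sigma_e(f)}\lesssim c^{1/2}\mu .
\]
By (\ref{F1}), $\E\xi^{Y\cup T_e}(T_e)\le\E\xi^Y(T_e)+L(2\sigma_e(f)/c)^{1/2}$. Also
\[
\omega\sum_e\xi^Y(T_e)=\sum_a\omega n_a\xi^Y_a\le\Big(\sum_a(\omega n_a)^2\Big)^{1/2}(2f/c)^{1/2}.
\]
Now (\ref{small}) follows from (\ref{loads}) and Cauchy--Schwarz.

Let $\bar f,\bar\xi,\bar z$ correspond to $\bar c=\eta^{-1/5}$, evaluated at $Y$. Then
\[
\E\Big[\frac{\bar c}2\|\bar\xi\|_2^2+\sum_{e\ {\rm spurious}}x_e\bar z_e\Big]
=\E\bar f-\sum_e\omega_e+\sum_{e\in\mathcal E_0}\omega_e\E[1-\bar z_e\mid A_e].
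\]
On $A_e$ we have $Y=Y\cup T_e$. By Lemma \ref{many}(a), (\ref{small}) and (\ref{mean}), the average of this expression is $\lesssim\eta^{1/20}\mu$.

For general $c$, split the spurious pairs according to whether $\bar\xi(T_e)\le1$. By (\ref{stat}),
\[
\sum_{e\ {\rm spurious}}x_ez_e\le3\sum_{e\ {\rm spurious}}x_e\bar z_e+\sum_{e:\,T_e\subseteq Y}x_ez_e\,\bar\xi(T_e)^2
\le3\sum_{e\ {\rm spurious}}x_e\bar z_e+cL^3\|\bar\xi\|_2^2 .
\]
Since $c\le\bar c$, this proves (\ref{spur}). \qed

\subsection{Proof of Lemma \ref{key}}

Take $c=W^{16}=\eta^{-1/40}$ and $\tau=W^{-2}$. Define
\[
N=\sum_{e\in\mathcal E_0}x_e\mathbb I[A_e],\qquad w_a=\frac1{\pi_a}\sum_{e:\,a\in T_e}\omega_e,\qquad \Lambda(y)=\sum_{a\in y}w_a .
\]
We have $w_a\le3\omega n_a$, and $w_a=0$ if $\omega n_a>W$. Our predictor is $f-\Lambda$. Put
\[
\Sigma=\omega\sum_{e\in\mathcal E}\sigma_e(f-\Lambda).
\]
By (\ref{shift}), $\Cov(Z,f-\Lambda)-\Sigma$ is negligible. We bound $\Sigma$ from below, and then bound $\Var(f-\Lambda)$ by the same quantity $\Sigma$.

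{\em Step 1: adding one test.} Let $\Gamma_a(y)$ be the sum of $x_ez_e(y\cup a)$ over the pairs with $T_e\setminus y=\{a\}$ and $\xi^{y\cup a}(T_e)\le\tau$. By (\ref{stat}), $\Gamma_a\le c\tau$. By (\ref{F1}), $\Gamma_a(y)\le f(y\cup a)-f(y)$.

Let $e\in\mathcal E_0$ and $a\in T_e$. If $Y^\circ=T_e\setminus a$ and $C_{T_e}$ fails, then $T_e\setminus Y=\{a\}$. This event has probability $(1+O(\eta^{1/4}))\Pr(A_e)(1-\pi_a)/\pi_a$. Use Lemma \ref{many}(a), the inequality $e^{-x}\mathbb I[x\le\tau]\ge1-x/\tau$, and (\ref{small}). We obtain
\begin{equation}\label{single}
\sigma_{\{a\}}(f)\ge\E\Gamma_a\ge(1-\pi_a)w_a-s_a=\sigma_{\{a\}}(\Lambda)-s_a,
\end{equation}
where $s_a\ge0$, $s_a=0$ if $\omega n_a>W$, and $\langle\sum_as_a\rangle\lesssim W^{-2}\mu$. Consequently, $\omega\sum_e\sum_{a\in T_e}s_a\le W\sum_as_a$ is negligible.

{\em Step 2: adding a whole set.} For $e\in\mathcal E$, put $F=f(y\cup T_e)-f(y)$ and
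\[
\Gamma=\sum_{a\in T_e}\Gamma_a(y)+x_ez_e(y)\,\mathbb I[\,|T_e\setminus y|\ge2\,]\le2L^2c\tau .
\]
The terms of $\Gamma$ involve disjoint families of pairs. Applying (\ref{F1}) to each $y\cup a$ therefore shows that $\Gamma\le\sum'x_{e'}z_{e'}(y)$, where $\sum'$ refers to $y'=y\cup T_e$. The lower bound in (\ref{F1}) then gives
\[
F\ge\Gamma\exp\big(-L\sqrt{2F/c}\big).
\]
Whether $F\ge\Gamma$ or $F<\Gamma$, it follows that $F\ge(1-2L^2/W)\Gamma$.

Take expectations and use (\ref{single}) and (\ref{small}). For $e\in\mathcal E_0$, (\ref{private}) gives $\Pr(|T_e\setminus Y|\le1)\lesssim\eta^{1/4}+2^{-d/2}$. Also, $\langle\omega\sum_e\sigma_e(\Lambda)\rangle\lesssim\mu$ by (\ref{loads}). Therefore
\begin{equation}\label{super}
\sigma_e(f-\Lambda)\ge x_e-r_e\qquad(e\in\mathcal E),
\end{equation}
where $r_e\ge0$ and $\omega\sum_er_e$ is negligible.

{\em Step 3: the variance.} We use the identity
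\[
\Var(f-\Lambda)=\Cov(N-\Lambda,f)-\Cov(N-\Lambda,\Lambda)+\Cov(f-N,f)+\Cov(N-f,\Lambda).
\]
For $g=f$ and $g=\Lambda$, Lemma \ref{many}(b) shows that, up to a negligible term,
\[
\Cov(N-\Lambda,g)=\sum_e\omega_e\Big(\sigma_e(g)-\sum_{a\in T_e}\sigma_{\{a\}}(g)\Big).
\]
For $g=\Lambda$ the right side is zero. For $g=f$, (\ref{single}) bounds it by $\sum_e\omega_e\sigma_e(f-\Lambda)$ plus a negligible term. Since $\sigma_e(f-\Lambda)+r_e\ge0$ and $\omega_e\le(1+o(1))\omega$, this is at most $(1+o(1))\Sigma$ plus a negligible term.

For the last two covariances we apply Lemma \ref{tools}(a). Say that $e$ is {\em lost} if removing the defective object $v$ destroys the inclusion $T_e\subseteq Y$.

A lost pair that is not spurious contributes at most $x_e$ to (\ref{F2}), and exactly $x_e$ to the decrement of $N$. Hence
\[
\Cov(f-N,f)\lesssim c\,\E\sum_{e\ {\rm spurious}}x_ez_e(Y),
\]
and the right side is negligible by (\ref{spur}).

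Conversely, if removing $v$ destroys $A_e$ and $C_{T_e}$ fails, then $e$ is lost. By (\ref{F1}), it contributes at least $x_ez_e(Y)$ to the decrement of $f$. Hence
\[
\Cov(N-f,\Lambda)\lesssim W\sum_{e\in\mathcal E_0}\omega_e\big(\E[1-z_e(Y)\mid A_e]+\eta^{1/4}\big).
\]
By Lemma \ref{many}(a) and (\ref{small}), the average of the right side is $\lesssim W^{-3}\mu$. We conclude that $\Var(f-\Lambda)\le(1+o(1))\Sigma$ up to a negligible term.

{\em Step 4: conclusion.} Since $f-\Lambda$ is a function of $Y$, we have, up to negligible terms,
\[
\Upsilon\ge2\Cov(Z,f-\Lambda)-\Var(f-\Lambda)\ge(1-o(1))\Sigma\ge(1-o(1))\,\omega\sum_ex_e .
\]
Again up to a negligible term,
\[
\av{\omega\sum_ex_e}=q\omega^2\sum_{i\ {\rm clean}}|\partial i\setminus V|\,2^{\min(|T_i|,d^*)}.
\]
Compare this with (\ref{ups}) and multiply by $p^2/(q\omega^2)$. Since $p^2\mu/(q\omega^2)\lesssim k\eta$, the lemma follows. \qed

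\subsection{Proof of Theorem \ref{entropy}}

Give the tests independent uniform times in $[0,1]$, and let $V_u$ be the set of tests with time below $u$. Expectations in this proof are over these times. Since $v_t(V)$ does not depend on whether $t\in V$, the chain rule and Pinsker's inequality give
\[
\Delta\ge2\int_0^1\sum_t\E v_t(V_u)\,du=2\int_0^1\frac{\E B(V_u)}{1-u}\,du .
\]

Let $u\le1-L^{-2}$. By (\ref{pinsker}), $\sum_t\E v_t(V_u)\lesssim k\eta$. Thus, on average, $\lesssim n\eta^{1/2}$ objects lie in a test that is not quiet. By (\ref{pairs}), $\lesssim n\eta^{3/4}$ objects violate the second condition for being clean. Each object contributes $\lesssim2^d$ to the sum in Lemma \ref{key}, and an object with $|T_i|<d/2$ contributes $\lesssim2^{d/2}$. After decreasing $\varepsilon$, we may therefore extend the averaged sum to all objects.

With $d_i'=\min(d_i,d^*)$, this yields
\[
\frac{4\E B(V_u)}{1-u}\ge(1-o(1))\,p^2\sum_id_i'(1+u)^{d_i'-1}-o(k\eta).
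\]
Integration over $[0,1-L^{-2}]$ gives $\Delta\ge(1/2-o(1))p^2\sum_i2^{d_i'}-o(k\eta)$.

Since $d_i$ is an integer in $[0,L^2]$, we have $2^{d_i'}\ge2^{\lfloor d\rfloor}(1+d_i-\lfloor d\rfloor)$. By (\ref{reduced}), the average of the right side over $i$ is $(1+o(1))\Psi(d)$. \qed

\section{Direct Part Analysis}\label{dir}

\subsection{Pooling graph ensemble}

\begin{definition}[Pooling graph ensemble]
Each of the $m$ tests has $r$ sockets. Object $i$ has $d_i\in\{l,l+1\}$ sockets, where $l=\lfloor mr/n\rfloor$ and $\sum_id_i=mr$. The two sets of sockets are matched uniformly at random.
\end{definition}

For $mr=nl$, this is the $(l,r,n)$-regular ensemble of \cite{W}. We assume that $rp\to\ln2$ and $m/(nh(p))\to\gamma\in(0,1]$, with $\gamma=1$ in Regime II. Then $l=(\gamma+o(1))L$. Put
\[
\pi=1-(1-p)^r,\qquad R=p^2\sum_i\pi^{-d_i}=kp^{1-\gamma\ln2+o(1)}.
\]
In both regimes, $klp$ and $\sqrt k\ln^3n$ are $o(R)$. ``With high probability'' (w.h.p.) refers to $n\to\infty$, with $p$ fixed and small in Regime I.

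Let $K=|S|$, and let $s$ be the number of positive tests. For $A\subseteq S$, let $u(A)$ be the number of positive tests that $S\setminus A$ misses. Put $u_i=u(\{i\})$, so that $u(A)\ge\sum_{i\in A}u_i$.

\begin{lemma}\label{typ}
The following hold w.h.p.

(a) $K=k+O(\sqrt k\ln n)$, $s=\pi m+O(\sqrt k\ln^2n)$, and $p\sum_{i\in S}\pi^{-d_i}=(1+o(1))R$.

(b) Every $C\subseteq S$ misses $(2^{-|C|/k}+o(1))m$ tests.

(c) For every $u$, at most $p^{-o(1)}k2^{-l}\binom{l+1}u$ defective objects have $u_i=u$.
\end{lemma}
(Proof) A fixed set of objects with $M=O(pmr)$ sockets misses on average
\[
m\binom{mr-r}{M}\Big/\binom{mr}M=m\Big(1-\frac M{mr}\Big)^r+O(1)
\]
tests. By Azuma's inequality, a deviation $x$ has probability $2e^{-\Omega(x^2/m)}$. Together with Chernoff bounds for $S$, this proves (a). Taking $x=mL^{-1/3}$ and summing over the $2^K$ subsets of $S$ proves (b).

For (c), fix a typical $S$ and expose the edges of $i\in S$ last. Except with probability $n^{-10}$, the other defectives meet $(1/2+o(1))m$ tests. Each edge of $i$ then enters a new test with conditional probability $1/2+o(1)$. This gives the bound in expectation. In Regime I, apply Azuma's inequality. In Regime II, apply Markov's inequality with a factor $L^2$ for each $u$. \qed

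From now on, condition on $S$ and its edges, and assume (a)--(c). A {\em competitor} is a set $(S\setminus A)\cup B$ with the same test results as $S$, where $\emptyset\ne A\subseteq S$, $B\cap S=\emptyset$ and $|B|\le|A|$. We call $j=|A|$ its {\em order}. The estimator outputs a smallest set consistent with the results. Its output is therefore $S$ or a competitor, and a competitor of order $j$ misclassifies at most $2j$ objects.

\begin{lemma}\label{coll}
The probability that a given pair $(A,B)$ forms a competitor is at most
\[
\min\Big\{\binom{m-s+u(A)}{u(A)}^{-1},\ \ (s/m)^{l|B|}(5j/k)^{u(A)}\Big\}.
\]
\end{lemma}
(Proof) Let $u=u(A)$, and let $B$ have $M$ sockets. Among the $m-s+u$ tests missed by $S\setminus A$, the set $B$ must meet exactly the $u$ positive ones.

If test $t$ has $r_t$ free sockets, the number of placements meeting exactly a given $u$-subset $T$ of these tests is the coefficient of $z^M$ in $(1+z)^{r'}\prod_{t\in T}((1+z)^{r_t}-1)$. Here $r'$ counts the free sockets of the tests met by $S\setminus A$. Negative tests have the largest value $r_t=r$. The required subset is therefore a least likely one, which gives the first bound.

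For the second bound, choose a socket of $B$ for each of the $u$ tests, in at most $M^u$ ways. Each chosen socket enters its test with conditional probability at most $2/m$. Each other socket enters a positive test with conditional probability at most $s/m$. Finally, $l|B|\le M\le(l+1)j$ and $2M/s\le5j/k$. \qed

\subsection{Analysis of the error probability}

The next lemma produces the constant $1/2$. An unweighted first moment would give $R$ in place of $R/2$.

\begin{lemma}\label{far}
For a sufficiently small constant $\delta>0$, the number of competitors of order above $(1-\delta)k$ is w.h.p.\ at most
\[
2^{nh(p)-mh(\pi)}e^{(1/2+o(1))R}.
\]
\end{lemma}
(Proof) Call $i\notin S$ a {\em candidate} if all its tests are positive. Put
\[
\zeta_i=p(m/s)^{d_i}=o(1),\qquad\Theta=\prod_{i\ {\rm candidate}}(1+\zeta_i).
\]
The unexposed object sockets that enter positive tests form a uniform subset of fixed size. The candidate indicators are increasing functions of disjoint blocks of these sockets, so they are negatively associated \cite{JP}. Thus $\Var\ln\Theta=O(R)$. Also $\E\ln\Theta\le p\sum_i\ln(1+\zeta_i)/\zeta_i$. Hence, w.h.p.,
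\begin{equation}\label{theta}
\ln\Theta\le k-(1/2-o(1))R .
\end{equation}

Condition further on the edges of a set $B$ of at most $K$ candidates. Every other $i\notin S$ is a candidate with probability $(1+O(lp))p/\zeta_i$, and negative association still holds. The conditional mean of $\Theta^{-1}$ is therefore at most
\[
\prod_{i\in B}\frac1{1+\zeta_i}\cdot\exp\Big(-\sum_{i=1}^n\frac p{1+\zeta_i}+O(klp)\Big).
\]
Multiply by $p^{|B|}$, sum over $B$, and use $1+x\le e^x$. With Lemma \ref{coll}, we get for each $A$
\begin{equation}\label{weighted}
\E\Big[\Theta^{-1}\sum_Bp^{|B|}\,\mathbb I[(A,B)\text{ forms a competitor}]\Big]\le e^{O(klp)}\binom{m-s+u(A)}{m-s}^{-1}.
\end{equation}

Let $C=S\setminus A$ have size $b\le2\delta k$. It meets $w=s-u(A)\le\sum_{i\in C}d_i$ tests. For an absolute constant $c_1$,
\[
p^b\binom ms\binom{m-w}{m-s}^{-1}\le p^b\Big(\frac m{s-w}\Big)^w\le e^{c_1lb^2/k}\prod_{i\in C}\zeta_i .
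\]
By Lemma \ref{typ}(a), the sum of the right side over $C$ is at most
\[
\sum_{b\le2\delta k}\frac1{b!}\big((1+o(1))Re^{c_1lb/k}\big)^b .
\]
The terms with $b\le k/l^2$ sum to at most $e^{(1+o(1))R}$. Since $R\le kp^{0.3}$, each remaining term is at most $2^{-b}$ if $\delta$ is small.

Every competitor satisfies $p^{|B|+|C|}\ge p^K$. By (\ref{theta}), (\ref{weighted}) and Markov's inequality, the number in question is w.h.p.\ at most $\binom ms^{-1}\exp(KL+k+(1/2+o(1))R)$. Finally, $KL+k=nh(p)\ln2+o(R)$ and $\log_2\binom ms=mh(\pi)+o(R)$. \qed

\begin{theorem}[Achievability]\label{direct}
Suppose that $rp\to\ln2$, that $m/(nh(p))\to1$, and that for a fixed $\varepsilon>0$
\begin{equation}\label{cond}
h(p)-\frac mn\,h((1-p)^r)+(1+\varepsilon)\frac R{2n\ln2}\le0 .
\end{equation}
Then w.h.p.\ the estimator misclassifies at most $np^\kappa$ objects in Regime I, and none in Regime II.
\end{theorem}
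(Proof) Fix $\delta\le0.002$ as in Lemma \ref{far}. That lemma and (\ref{cond}) exclude orders above $(1-\delta)k$.

Let $j=\alpha k$ with $\alpha\le1-\delta$. There are at most $2^K(en/j)^j=2^{\alpha nh(p)+o(m)}$ pairs $(A,B)$. By Lemma \ref{typ}(b) and Lemma \ref{coll}, the expected number of competitors of order $j$ is at most
\begin{equation}\label{middle}
2^{\alpha nh(p)-m\varphi(\alpha)+o(m)},\qquad\varphi(\alpha)=2^{\alpha-1}h(2^{-\alpha}).
\end{equation}
We have $\varphi(\alpha)>\alpha$ on $(0,1)$. Indeed, with $x=2^{-\alpha}$ this says that $x\ln x-(1-x)\ln(1-x)>0$, and this function is strictly concave on $(1/2,1)$ and vanishes at both ends. Thus orders in $[\delta k,(1-\delta)k]$ are excluded.

Now let $j\le\delta k$, and put $x=5j/k$ and $y=p^{0.68}j/k$. Let $n^*$ be the number of defectives with $u_i\le1$. Lemma \ref{typ}(c) gives $n^*\le kp^{\ln2-o(1)}$ and
\[
\sum_{i:\,u_i\ge2}x^{u_i}\le p^{-o(1)}k2^{-l}x^2e^{(l+1)x}\le jy .
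\]
Therefore
\[
\sum_{|A|=j}x^{u(A)}\le2^{n^*}\sum_{b\ge\max(0,\,j-n^*)}\frac{(jy)^b}{b!}\le(ey)^j(2/y)^{n^*}.
\]
Since $n(s/m)^l\le kp^{-0.31}$, we also have $\sum_{|B|\le j}(s/m)^{l|B|}\le(2ep^{-0.31}k/j)^j$. By Lemma \ref{coll}, the expected number of competitors of order $j$ is at most $p^{j/3}(2/y)^{n^*}$.

In Regime II we have $kp^{\ln2-o(1)}<1$. Hence $n^*=0$, and the sum over $j\ge1$ tends to zero. In Regime I only orders $j\ge np^\kappa/2$ matter. For these, $2/y\le p^{-2}$ and $n^*\le j/12$, because $\kappa<1+\ln2$. The terms are then at most $p^{j/6}$, and their sum tends to zero. \qed

For $(l,r,n)$-regular graphs, (\ref{cond}) is the necessary condition of \cite{W} with the additional term $(1+\varepsilon)p^2\pi^{-l}/(2\ln2)$.

\subsection{Thresholds}

\begin{theorem}[Second-order threshold]\label{main}
In Regimes I and II, respectively,
\[
\rho^*(p)=h(p)+(1+o(1))\chi(p),\qquad m^*(n,\epsilon)=nh(p)+(1+o(1))\,n\chi(p).
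\]
\end{theorem}
(Proof) For the upper bounds, take $r=\lceil\ln2/\beta\rceil$ and $m=\lceil nh(p)+(1+2\varepsilon)n\chi\rceil$. Then $\pi=1/2+O(p)$, $h(\pi)=1-O(p^2)$, and the mean left degree is $L+1+o(1)$. Since $\Psi(L+1)=2\Psi(L)$, we get $R/(2n\ln2)=(1+o(1))\chi$. Thus (\ref{cond}) holds, and some graph in the ensemble performs as in Theorem \ref{direct}.

For the lower bounds, we may assume $m\le nh(p)+2n\chi$. It suffices to show that
\begin{equation}\label{goal}
H(Y)\ge nh(p)-o(n\chi),
\end{equation}
possibly after deleting tests and edges. Indeed, we then have $d=L+1+o(1)$, and Theorem \ref{entropy} gives $m\ge H(Y)+(1-o(1))n\chi$.

In Regime I, Fano's inequality gives $H(X\mid Y)/n\le h(p^\kappa)$ in the limit $n\to\infty$. Since $h(p^\kappa)=o(\chi)$, (\ref{goal}) follows.

In Regime II, we have $\sqrt kL^{O(1)}=o(n\chi)$ and $L=\Omega(\ln n)$. Delete the tests with $\beta|t|>2\ln n$, which w.h.p.\ are all positive. Let $\mathcal H$ be the set of objects of degree at least $L^3$, and mark $\lceil L^3\rceil$ tests for each of them. Let $M$ be the number of tests marked by a defective member of $\mathcal H$. Then $\E M=\Omega(p|\mathcal H|L^2)$, and Efron--Stein gives $\Var M=O(kL^6)$.

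Let $X'$ be the status vector outside $\mathcal H$. Its self-information $\imath$ has variance $O(kL^2)$. Given $X_{\mathcal H}$, at most $2^{m-M}$ values of $X'$ are recovered correctly. The success probability is therefore at most $\Pr(\imath\le m-M+L)+2^{-L}$. As it is bounded away from zero, Chebyshev's inequality gives $\E M\le|\mathcal H|h(p)+3n\chi$. Hence $|\mathcal H|h(p)=o(n\chi)$.

Delete the edges at $\mathcal H$. The vector $X'$ can still be recovered with probability bounded away from zero, because the estimator can simulate the best fixed value of $X_{\mathcal H}$. Let $\varrho$ be the Hamming distance from $X'$ to the nearest correctly recovered vector. We have $\Var\varrho\le k$, and $\Pr(\varrho=0)$ is bounded away from zero. Thus $\E\varrho=O(\sqrt k)$.

The vector $X'$ is determined by $Y$, the $\varrho$ differing positions, and the results of that nearest vector on the at most $\varrho L^3$ tests containing those positions. Therefore $H(X'\mid Y)=O(\sqrt kL^3)$, which proves (\ref{goal}). \qed

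We can now compare with (\ref{wcond}). For $p=1-2^{-1/r}$, its left side equals $h(p)-l/r$. Given a large $l$, choose the largest $r$ for which this is negative. Then $l/r=h(p)+O(p^2)<\rho^*(p)$. So (\ref{wcond}) holds, yet no sequence of graphs of this rate keeps the number of errors below $np^\kappa$ w.h.p.

Theorem \ref{entropy} is also sharp below the threshold.

\begin{theorem}[Maximum mutual information]
Fix $\gamma\in(0,1)$ and let $\rho=\gamma h(p)$. As $n\to\infty$ and then $p\to0$, the maximum of $I(X;Y)/n$ over all graphs with $m=\lfloor\rho n\rfloor$ tests is
\[
\rho-(1+o(1))\frac{p^2\,\Psi(\rho\ln2/p)}{2\ln2}.
\]
\end{theorem}
(Proof) The upper bound is Theorem \ref{entropy}. For the lower bound, use the ensemble with $r=\lceil\ln2/\beta\rceil$, for which $R=(1+o(1))np^2\Psi(\rho\ln2/p)$.

By (\ref{middle}) and $\varphi(\alpha)\ge\alpha$, there are w.h.p.\ at most $2^{(1-\delta)(nh(p)-m)+o(m)}$ competitors of order at most $(1-\delta)k$. List the sets consistent with $Y$ in order of size. By Lemma \ref{far}, $S$ is w.h.p.\ among the first $2^{nh(p)-m}e^{(1/2+o(1))R}$ of them. Fano's inequality gives, for some graph,
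\[
H(X\mid Y)\le nh(p)-m+(1+o(1))\frac R{2\ln2},
\]
as required. \qed

\section{Conclusion}

In both regimes considered, the cost of non-adaptive testing beyond the counting bound is $(1+o(1))n\chi(p)$ tests. Random sparse graphs with two adjacent left degrees attain this cost, and no other graph improves its constant. The periodic factor in $\chi$ arises because degrees are integers.

The results are asymptotic as $p\to0$ and give no numerical threshold for a particular $p$. The minimum weight estimator is not claimed to be efficient. Noisy tests and the general test functions of \cite{W} are not treated here.

\end{document}
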